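# Optimal Distribution-Free Training on Contaminated and Heterogeneous Shards Based on Residual Mixture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study distributed training with $M$ workers, $f$ of which hold contaminated shards. Komiyama, Oiwa and Nakagawa modeled the parameters of the clean workers as Gaussian, and asked how to remove this assumption. We make no statistical assumption on the parameters, the data or the order of arrival. Let $s$ be the trace of the square root of the covariance of the clean workers' target parameters, and let $\kappa=1+f+sM$. We give a deterministic, parameter-free, polynomial-time algorithm for convex Lipschitz losses. On clean shards of size $k$ its total regret is $\tilde O((1+s)\sqrt{Mk}+\sqrt{\kappa L}+\kappa)$, where $L$ is the loss of the targets. For the squared and logistic losses its regret is $\tilde O((1+s)\sqrt{Mk}+\kappa^{2/3}(Mk)^{1/3}+\kappa)$. Neither bound depends on the dimension, and matching lower bounds show that both rates are optimal up to logarithmic factors. With many shards, the excess risk thus falls from $k^{-1/2}$ to $k^{-1}$ in the noiseless case and to $k^{-2/3}$ for curved losses with noise, even if 80% of the shards are adversarial.

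## 1 Introduction

A worker that trains a high-dimensional linear predictor on $k$ examples has excess risk of order $k^{-1/2}$ in the worst case. The purpose of distributed training is to improve on this by using the other shards. Two things stand in the way: some shards are contaminated, and even the clean ones call for somewhat different parameters.

Komiyama et al. [13] treated both within iterative parameter mixture (IPM) [14]. Their Beta-IPM fits a Gaussian to the workers' parameters and gives little weight to the outliers. It works well empirically, even with 80% of the shards contaminated. However, their mistake and loss bounds contain the weighted loss of the contaminated shards, and these weights are not proved to be small. They close by proposing to remove the Gaussian assumption.

We determine how much a clean worker can gain from the others when nothing is assumed about distributions. The answer depends on the number $f$ of contaminated workers and on $s=\operatorname{tr}\Sigma^{1/2}$, where $\Sigma$ is the empirical covariance of the clean workers' targets. Table 1 shows the resulting rates. As far as we know, they are new even when $f=0$, where the problem is multitask learning under a trace norm constraint.

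**Table 1.** Average excess risk of the clean workers, up to logarithmic factors, when $s$ and the fraction of clean shards are positive constants. The last column is optimal.

| Loss | Training alone, and earlier distribution-free bounds | This paper |
|---|---|---|
| Lipschitz, targets have zero loss | $k^{-1/2}$ | $(Mk)^{-1/2}+k^{-1}$ |
| Squared, arbitrary bounded noise | $k^{-1/2}$ | $(Mk)^{-1/2}+k^{-2/3}$ |

Our algorithm, Residual Mixture (RM), weights individual examples rather than shards. From each update it subtracts the part explained by the same worker's earlier updates. What remains has bounded variance in every direction, however many updates the worker sends. RM chooses its predictions so that this subtraction amounts to a slight reweighting of the examples. It never decides which shards are contaminated.

## 2 Related Work

### 2.1 Training on Heterogeneous Shards

Matrix regularization is the standard way to share information between tasks, both online [4,12] and in the batch setting [15]. In our notation, the trace norm bound of Pontil and Maurer [15] is $\tilde O(s\sqrt{\|C\|/k}+s/\sqrt{Mk})$, where $\|C\|$ is the largest eigenvalue of the input covariance. For constant $s$ it improves on training alone only if $\|C\|$ is small. Faster rates are known under eigenvalue decay [19]. Multitask mirror descent [6] improves on training alone when the variance of the targets is small. Our improvement needs none of these conditions.

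### 2.2 Robust Training Against Flawed Data

For identically distributed workers with a clean majority, Byzantine gradient descent has a contamination term of order $(f/M)k^{-1/2}$ [2]. With heterogeneous data, a single shared model has an error floor [3]. Toso et al. [16] avoid the floor by personalization, assuming a clean majority, a generative model, diverse tasks and a good initialization. Online convex optimization with outliers [9,20] pays for each corrupted *round*. In our setting a contaminated worker can corrupt any number of rounds.

The closest model is that of Christiano [7], who obtained regret bounds for all subsets of users at once, with finitely many experts. He left open an efficient extension to online convex optimization. For Lipschitz losses in Euclidean space, the case $s=0$ of Theorem 2 is such an extension.

### 2.3 Origin of the Tools

Matrix exponential potentials appear in [18]. The variance-corrected form that we use is a deterministic counterpart of the matrix Freedman inequality [17], in the manner of Foster et al. [10]. Ridge residuals appear in the second-order perceptron [5]. Section 4.3 adapts the reductions of [1,8]. Our contribution is to use residuals to cap each worker's variance, while one potential controls both the mixture and every induced example weight.

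## 3 Problem Setup

Let $\mathcal W$ be a compact convex subset of the unit ball of $\mathbb R^d$. In round $t$ an adversary chooses a worker $i_t\in[M]$, and the master gives this worker a parameter $w_t\in\mathcal W$. The worker suffers a convex loss $\ell_t:\mathcal W\to[0,\infty)$ and returns a subgradient $\nabla_t$ at $w_t$ with $\|\nabla_t\|\le1$. A contaminated worker may return any vector of norm at most one. The adversary knows the algorithm and the whole past.

A *comparator* consists of a set $S\subseteq[M]$ of workers regarded as clean, targets $u_i\in\mathcal W$ for $i\in S$, and a center $u\in\mathcal W$. We write $\sum_S$ for a sum over the rounds with $i_t\in S$, and define

$$R=\sum\nolimits_S\big(\ell_t(w_t)-\ell_t(u_{i_t})\big),\qquad L=\sum\nolimits_S\ell_t(u_{i_t}),\qquad f=M-|S|.$$

Let $\Delta$ be the matrix whose $i$th column is $u_i-u$ for $i\in S$ and zero otherwise. Let $\|\cdot\|_*$ be the trace norm and $\Sigma=\Delta\Delta^\top/M$. The *spread* $s$ and the quantity $\kappa$ are

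$$s=\operatorname{tr}\Sigma^{1/2}=\|\Delta\|_*/\sqrt M,\qquad \kappa=1+f+sM. \tag{1}$$

To allow shards of different sizes, put $V_i=\sum_{t:i_t=i}\|\nabla_t\|^2$ and

$$V=\sum_{i\in S}V_i,\qquad \Gamma=\big\|\Delta\operatorname{diag}(\sqrt{V_1},\dots,\sqrt{V_M})\big\|_*,\qquad \Lambda=\ln(2M(V+2)). \tag{2}$$

If each clean worker has at most $k$ rounds, then $\sqrt V+\Gamma\le(1+s)\sqrt{Mk}$. If $\Delta$ has rank $q$, then $\Gamma\le2\sqrt{qV}$ and $s\le2\sqrt q$.

The algorithm is given only $M$ and $\mathcal W$. We count arithmetic operations on real numbers, with symmetric eigendecomposition at cubic cost. We assume that one can project in polynomial time onto the cone $\mathcal K=\{c(w,1):c\ge0,\ w\in\mathcal W\}$. For the ball this projection has a closed form.

### 3.1 The Update Game

We design RM for the following game. After seeing $i_t$, the master announces $p_t\in\mathbb R^D$. It then receives an arbitrary update $z_t$ with

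$$\|z_t\|\le1,\qquad p_t\cdot z_t\le0. \tag{3}$$

The perceptron update is an example: $z_t=y_tx_t$ if $y_tp_t\cdot x_t\le0$, and $z_t=0$ otherwise. In this game the targets and the center are vectors $v_i,v$ in the unit ball. The quantities (1) and (2) are defined from them, with $z_t$ in place of $\nabla_t$.

## 4 Residual Mixture

Section 4.1 defines the residuals, and Section 4.2 describes how the master mixes them. Section 4.3 turns the resulting strategy into an algorithm for convex losses.

### 4.1 Levels and Residuals

Each worker has a *level* $n\in\{1,2,4,\dots\}$, initially $1$. It moves to level $2n$ as soon as the sum of $\|z_t\|^2$ over its level-$n$ rounds reaches $n$. This sum is therefore at most $2n$. The master keeps a separate state for each level.

Suppose that worker $i_t$ is at level $n$. Let $Q_t=\sum_\tau z_\tau z_\tau^\top$, where $\tau$ runs over this worker's earlier level-$n$ rounds. For $\lambda\in\{1,2,4,\dots,n\}$ the *residual* is

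$$r_t^\lambda=(I+Q_t/\lambda)^{-1}z_t\quad(\lambda<n),\qquad r_t^n=z_t. \tag{4}$$

Lemma 7 shows that the residuals of one worker at one level satisfy $\sum r_t^\lambda (r_t^{\lambda})^\top\preceq2\lambda I$, and that for $\lambda<n$

$$\sum_t r_t^\lambda=\sum_\tau\Big(1-\frac{c_\tau^\lambda}{\lambda}\Big)z_\tau,\qquad c_\tau^\lambda=\sum_{t>\tau}z_\tau\cdot r_t^\lambda. \tag{5}$$

A small $\lambda$ limits the influence of a worker. A large $\lambda$ lets the master keep the weights in (5) close to one. RM runs all values of $\lambda$ together.

### 4.2 The Mixing Rule

A *monitor* is a matrix $Y=\sum_tY_t$, summed over the rounds of one level. At level $n$ the master keeps the following monitors for each $\lambda$:

1. the $D\times M$ matrix $G^\lambda$, with increments $r_t^\lambda e_{i_t}^\top$;
2. the vector $g^\lambda$, with increments $r_t^\lambda$;
3. if $\lambda<n$, the scalar $c_\tau^\lambda$ for each past level-$n$ round $\tau$, with increment $z_\tau\cdot r_t^\lambda$ when $t>\tau$ and $i_t=i_\tau$, and zero otherwise.

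Each increment is a linear function of $z_t$ that is known before the round. Its operator norm is at most one.

Let $\Theta_n$ be the set of powers of two in $[1/(2Mn),1/2]$. Let $X_t(z_t)$ be the block-diagonal matrix with one block

$$\theta\begin{pmatrix}0&Y_t\\Y_t^\top&0\end{pmatrix}$$

for each level-$n$ monitor and each $\theta\in\Theta_n$. The master maintains a matrix $H_n$ with the same block structure (Algorithm 1). The blocks of a newly created monitor start at zero.

> **Algorithm 1. Residual Mixture (RM)**
>
> 1: Put all workers at level $1$, and set $H_n=0$ for all $n$.
>
> 2: **for** $t=1,2,\dots$ **do**
>
> 3: &emsp;Let $n$ be the level of worker $i_t$.
>
> 4: &emsp;Announce the vector $p_t$ such that $p_t\cdot z=\operatorname{tr}\big(e^{H_n}X_t(z)\big)$ for all $z$.
>
> 5: &emsp;Receive $z_t$ and set $H_n\leftarrow H_n+X_t(z_t)-X_t(z_t)^2$.
>
> 6: &emsp;Create the monitors $c_t^\lambda$, and update the level of worker $i_t$.
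>
> 7: **end for**

Round $t$ takes $O\big(((D+M)^3+tD)\log^2(2Mt)\big)$ operations.

### 4.3 RM with Convex Losses

Run Algorithm 1 with $D=d+1$. Let $\bar p$ be the projection of $p_t$ onto $\mathcal K$, and let $\nu=\bar p-p_t$. Write $\bar p=c(w_t,1)$ with $c\ge0$ and $w_t\in\mathcal W$, and give $w_t$ to the worker. On receiving $\nabla_t$, set

$$\hat z=(-\nabla_t,\ \nabla_t\cdot w_t),\qquad z_t=\frac1{2\sqrt2}\Big(\hat z+\|\hat z\|\frac{\nu}{\|\nu\|}\Big), \tag{6}$$

where the second term is omitted if $\nu=0$. Appendix A.3 checks that (3) holds.

## 5 Loss / Mistake Bound in RM

Section 5.1 gives one inequality for the update game, from which the other bounds follow. Section 5.2 treats convex losses and Section 5.3 treats classification. Throughout, $C$ is an absolute constant. The proofs are in Appendices A.1–A.3.

### 5.1 The Basic Inequality

**Theorem 1.** (Bound in the update game) *At every time, for every comparator and every $\varepsilon\in(0,1]$, the numbers $\rho_t=v_{i_t}\cdot z_t$ satisfy*

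$$\sum\nolimits_S(\rho_t-\varepsilon|\rho_t|)\le C\Lambda^2\Big(\sqrt V+\Gamma+\frac\kappa\varepsilon\Big). \tag{7}$$

The contaminated workers enter (7) only through their number. Neither their losses nor the number of their updates appears.

### 5.2 Loss Bound of RM

**Theorem 2.** (Loss bound for Lipschitz losses) *At every time and for every comparator,*

$$R\le C\Lambda^2\big(\sqrt V+\Gamma+\sqrt{\kappa L}+\kappa\big). \tag{8}$$

We call the losses *$\eta$-curved* if, for all $w\in\mathcal W$,

$$\ell_t(w)\ge\ell_t(w_t)+\nabla_t\cdot(w-w_t)+\frac\eta2\big(\nabla_t\cdot(w-w_t)\big)^2 .$$

This is the usual consequence of exp-concavity [11]. For $\|x\|\le1$ and $|y|\le1$, the squared loss $(w\cdot x-y)^2/4$ is $\frac12$-curved. The logistic loss is $\eta$-curved for an absolute constant $\eta$.

**Theorem 3.** (Loss bound for curved losses) *If the workers in $S$ have $T$ rounds in total and their losses are $\eta$-curved, then the same algorithm satisfies*

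$$R\le C\Lambda^2\big(\sqrt V+\Gamma+\kappa^{2/3}(T/\eta)^{1/3}+\kappa\big). \tag{9}$$

These two theorems give the rates of Table 1.

**Corollary 4.** (Excess risk) *Fix a comparator with $|S|=\Omega(M)$. Suppose that each $i\in S$ has exactly $k$ rounds, in each of which the loss is drawn from a distribution $\mathcal D_i$ independently of the past. Let $F_i$ be the risk under $\mathcal D_i$, and let $\bar w_i$ be the average of the parameters given to worker $i$. Put $\varphi=\kappa/M$ and $L^*=|S|^{-1}\sum_{i\in S}F_i(u_i)$. Then*

$$\frac1{|S|}\sum_{i\in S}\mathbb E\big[F_i(\bar w_i)-F_i(u_i)\big]\le\tilde O\Big(\frac{1+s}{\sqrt{Mk}}+\sqrt{\frac{\varphi L^*}{k}}+\frac\varphi k\Big).$$

*For $\eta$-curved losses the middle term can be replaced by $\eta^{-1/3}(\varphi/k)^{2/3}$.*

### 5.3 Mistake Bound of RM

For classification with $\|x_t\|\le1$, predict $\operatorname{sign}(p_t\cdot x_t)$ and use the perceptron update of Section 3.1.

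**Corollary 5.** (Mistake bound) *Fix $\gamma\in(0,1]$ and a comparator whose $\Delta$ has rank $q$. Let $\Xi=\sum_S\max\{0,\gamma-y_tv_{i_t}\cdot x_t\}$. The number of mistakes of the workers in $S$ is at most*

$$\frac{5\,\Xi}\gamma+\Big(\frac{q+1}{\gamma^2}+\frac{f+sM}\gamma\Big)\operatorname{polylog}(2M/\gamma).$$

Unlike Theorem 2 of [13], this bounds the unweighted number of mistakes, and only the clean shards contribute to $\Xi$. For example, suppose that the clean shards have margin-$\gamma$ separators in an unknown subspace of dimension $q\ge1$. Then RM makes $\tilde O(q/\gamma^2+M\sqrt q/\gamma)$ mistakes on them. Separate perceptrons may make order $1/\gamma^2$ mistakes on each shard.

## 6 Optimality

The following lower bounds hold for all algorithms, including randomized and inefficient ones. The proof is in Appendix A.4.

**Theorem 6.** (Lower bounds) *Fix integers $M,k\ge1$ and $0\le f\le M$, and reals $s,L\ge0$. Put $\kappa=1+f+sM$ and $m=\max\{1,\lceil s^2\rceil\}$, and assume $m\le\min\{M,k\}$. Let $\mathcal W$ be the unit ball of $\mathbb R^{Mk}$. For each algorithm and each of the following cases, there is a random loss sequence with at most $k$ rounds per worker for which the claim holds.*

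*(a) If $L\le\kappa k/m$, the largest regret against a comparator with at most $f$ contaminated workers, spread at most $s$ and loss at most $L$ has expectation*

$$\Omega\big((1+s)\sqrt{Mk}+\sqrt{\kappa L}+\kappa\big).$$

*(b) If $k^{-1/2}\le s\le k^{1/4}$, then with squared losses the largest regret against a comparator with $S=[M]$ and spread at most $s$ has expectation*

$$\Omega\big((1+s)\sqrt{Mk}+(sM)^{2/3}(Mk)^{1/3}\big).$$

In these ranges, Theorem 2 is therefore optimal up to logarithmic factors jointly in $M,k,f,s$ and $L$. So is Theorem 3 for the squared loss whenever $f=O(1+sM)$. For constant $s>0$, this last condition holds at every level of contamination.

## 7 Conclusion

We determined the optimal regret for training on contaminated and heterogeneous shards, and attained it in polynomial time without statistical assumptions. The covariance of the workers' parameters remains the relevant quantity, but it need not be estimated, and the parameters need not be Gaussian.

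Three matters remain open. We do not know the best polynomial-time rate for curved losses when $f$ is much larger than $1+sM$. RM communicates in every round, whereas IPM communicates once per epoch. Finally, we have not evaluated RM empirically.

## References

1. Abernethy, J., Bartlett, P.L., Hazan, E.: Blackwell approachability and no-regret learning are equivalent. In: COLT (2011)
2. Alistarh, D., Allen-Zhu, Z., Li, J.: Byzantine stochastic gradient descent. In: NeurIPS (2018)
3. Allouah, Y., Farhadkhani, S., Guerraoui, R., Gupta, N., Pinot, R., Stephan, J.: Fixing by mixing: A recipe for optimal Byzantine ML under heterogeneity. In: AISTATS (2023)
4. Cavallanti, G., Cesa-Bianchi, N., Gentile, C.: Linear algorithms for online multitask classification. JMLR 11 (2010)
5. Cesa-Bianchi, N., Conconi, A., Gentile, C.: A second-order perceptron algorithm. SIAM J. Comput. 34(3) (2005)
6. Cesa-Bianchi, N., Laforgue, P., Paudice, A., Pontil, M.: Multitask online mirror descent. arXiv:2106.02393 (2021)
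7. Christiano, P.: Collaborative prediction with expert advice. arXiv:1603.06265 (2016)
8. Cutkosky, A., Orabona, F.: Black-box reductions for parameter-free online learning in Banach spaces. In: COLT (2018)
9. van Erven, T., Sachs, S., Koolen, W.M., Kotłowski, W.: Robust online convex optimization in the presence of outliers. In: COLT (2021)
10. Foster, D.J., Rakhlin, A., Sridharan, K.: Online learning: Sufficient statistics and the Burkholder method. In: COLT (2018)
11. Hazan, E., Agarwal, A., Kale, S.: Logarithmic regret algorithms for online convex optimization. Machine Learning 69 (2007)
12. Kakade, S.M., Shalev-Shwartz, S., Tewari, A.: Regularization techniques for learning with matrices. JMLR 13 (2012)
13. Komiyama, J., Oiwa, H., Nakagawa, H.: Robust distributed training of linear classifiers based on divergence minimization principle. In: ECML PKDD (2014)
14. McDonald, R., Hall, K., Mann, G.: Distributed training strategies for the structured perceptron. In: NAACL HLT (2010)
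15. Pontil, M., Maurer, A.: Excess risk bounds for multitask learning with trace norm regularization. In: COLT (2013)
16. Toso, L.F., Anderson, J., Pinot, R., Gupta, N.: Byzantine-robust federated representation learning. arXiv:2609.36660 (2026)
17. Tropp, J.A.: Freedman's inequality for matrix martingales. Electron. Commun. Probab. 16 (2011)
18. Tsuda, K., Rätsch, G., Warmuth, M.K.: Matrix exponentiated gradient updates for on-line learning and Bregman projection. JMLR 6 (2005)
19. Yousefi, N., Lei, Y., Kloft, M., Mollaghasemi, M., Anagnostopoulos, G.C.: Local Rademacher complexity-based learning guarantees for multi-task learning. JMLR 19 (2018)
20. Zhang, J., Cutkosky, A.: Unconstrained robust online convex optimization. arXiv:2506.12781 (2025)

## A Appendix

We write $\lesssim$ for an inequality up to an absolute constant factor.

### A.1 Properties of Residuals and Monitors

**Lemma 7.** *Fix a worker, a level $n$ and a value of $\lambda$, and let all sums run over this worker's level-$n$ rounds so far. Write $r_t=r_t^\lambda$. Then $\|r_t\|\le\|z_t\|$ and*

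$$\sum_t r_tr_t^\top\preceq2\lambda I,\qquad \sum_t r_tr_t^\top\preceq2\sum_t z_tz_t^\top. \tag{10}$$

*If $\lambda<n$, then (5) holds.*

*Proof.* For $\lambda=n$ the claims follow from $r_t=z_t$ and $\sum\|z_t\|^2\le2n$.

Let $\lambda<n$. Let $P=(I+Q_t/\lambda)^{-1}$, and let $P'$ be the same matrix after $z_tz_t^\top$ is added to $Q_t$. Since $0\prec P\preceq I$, we have $\|r_t\|\le\|z_t\|$ and $0\le z_t\cdot r_t\le1\le\lambda$. The Sherman–Morrison formula gives

$$r_tr_t^\top=(\lambda+z_t\cdot r_t)(P-P')\preceq2\lambda(P-P').$$

Summing over $t$ gives $\sum r_tr_t^\top\preceq2\lambda\big(I-(I+Q/\lambda)^{-1}\big)$ with $Q=\sum z_tz_t^\top$. The matrix $I-(I+Q/\lambda)^{-1}$ is at most $I$ and at most $Q/\lambda$, which proves (10).

Finally, (4) says that $z_t=r_t+\lambda^{-1}\sum_{\tau<t}(z_\tau\cdot r_t)z_\tau$. Summing over $t$ yields (5). □

**Lemma 8.** *Let $\Lambda_n=\ln(14Mn^3)$. At every time, every level-$n$ monitor $Y$ and all vectors $a,b$ of norm at most one satisfy*

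$$|a^\top Yb|\le3\sigma\sqrt{\Lambda_n}+2\Lambda_n,\qquad\text{where }\ \sigma^2=\frac12\sum_t\big(\|Y_t^\top a\|^2+\|Y_tb\|^2\big). \tag{11}$$

*Proof.* Write $H=H_n$ and $X=X_t(z_t)$, so that $\|X\|\le1/2$. We use the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$, and $e^{x-x^2}\le1+x$ for $x\ge-1/2$. Together with (3), they give

$$\operatorname{tr}e^{H+X-X^2}\le\operatorname{tr}\big(e^H(I+X)\big)=\operatorname{tr}e^H+p_t\cdot z_t\le\operatorname{tr}e^H .$$

Appending a zero block does not change $\operatorname{tr}(e^H-I)$. Hence $\operatorname{tr}(e^H-I)\le0$ at all times.

Next we bound $\operatorname{tr}H$. For a fixed $\lambda$, the sum $\sum_t\|Y_t\|_F^2$ is at most $2Mn$ for each of $G^\lambda$ and $g^\lambda$. For $c_\tau^\lambda$ it is at most $2\lambda\|z_\tau\|^2$ by (10), and these bounds add up over $\tau$ to at most $4Mn^2$. There are at most $n$ values of $\lambda$, and $\sum_{\theta\in\Theta_n}\theta^2\le1/3$. Since each $X_t(z_t)$ has trace zero,

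$$-\operatorname{tr}H=\sum_t\operatorname{tr}X_t(z_t)^2\le\tfrac23\cdot8Mn^3\le6Mn^3 .$$

Thus $\operatorname{tr}(e^H-I-H)\le6Mn^3$. The function $e^x-1-x$ is nonnegative and is at least $e^x/2-1$. Therefore every eigenvalue of $H$ is at most $\ln(12Mn^3+2)\le\Lambda_n$.

Evaluating the block of $(Y,\theta)$ at the vector $(\pm a,b)/\sqrt2$ now gives

$$|a^\top Yb|\le\Lambda_n/\theta+\theta\sigma^2\qquad(\theta\in\Theta_n).$$

If $\sigma\le2\sqrt{\Lambda_n}$, take $\theta=1/2$. Otherwise let $\theta^*=\sqrt{\Lambda_n}/\sigma<1/2$. Since $\sigma^2\le2Mn$ and $\Lambda_n\ge2$, we have $\theta^*\ge1/(Mn)$. So $\Theta_n$ contains some $\theta\in(\theta^*/2,\theta^*]$, and we take it. Both choices give (11). □

### A.2 Proof of Theorem 1

The proof bounds each level separately. We first replace the updates by residuals, and then split each target into its center and its deviation.

Fix a level $n$ that some worker of $S$ has reached, and let $S_n\subseteq S$ be the set of those who have reached it. If $n\ge2$, each of them has completed level $n/2$. Hence

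$$V_i\ge n/2\ \ (i\in S_n),\qquad n|S_n|\le2V\qquad\text{if }n\ge2. \tag{12}$$

Let $P_n$ and $A_n$ be the sums of $\rho_t$ and of $|\rho_t|$ over the level-$n$ rounds of $S$. Let $\lambda$ be the smallest element of $\{1,2,4,\dots,n\}$ that is at least $200\Lambda_n/\varepsilon^2$, or $\lambda=n$ if there is none. In both cases

$$\lambda\le400\Lambda_n/\varepsilon^2. \tag{13}$$

We drop the superscript $\lambda$, and write $G_i$ for the $i$th column of $G$.

*Step 1: the weights.* Suppose that $\lambda<n$, so that $\lambda\ge200\Lambda_n/\varepsilon^2$. Apply Lemma 8 to $c_\tau$ with $a=b=1$. Here $\sigma^2\le2\lambda$ by (10), and so

$$|c_\tau|/\lambda\le3\sqrt{2\Lambda_n/\lambda}+2\Lambda_n/\lambda\le7\sqrt{\Lambda_n/\lambda}\le\varepsilon/2 .$$

By (5), $\sum_{i\in S_n}v_i\cdot G_i=\sum_\tau(1-c_\tau/\lambda)\rho_\tau$, where $\tau$ runs over the level-$n$ rounds of $S$. Therefore

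$$P_n-\frac\varepsilon2A_n\le\sum_{i\in S_n}(v_i-v)\cdot G_i+\sum_{i\in S_n}v\cdot G_i . \tag{14}$$

If $\lambda=n$, the right side equals $P_n$, so (14) holds again.

*Step 2: the deviations.* For the monitor $G$ and any unit vectors $a,b$, Lemma 7 gives

$$\sigma^2=\frac12\sum_t\big((a\cdot r_t)^2+b_{i_t}^2\|r_t\|^2\big)\le\lambda M+n .$$

By Lemma 8, the operator norm of $G$ is at most $3\sqrt{\Lambda_n(\lambda M+n)}+2\Lambda_n$.

Let $\Delta_n$ be $\Delta$ with the columns outside $S_n$ set to zero. Then $\|\Delta_n\|_*\le s\sqrt M\le\kappa$. If $n\ge2$, then by (12) the matrix $\sqrt n\,\Delta_n$ equals $\Delta\operatorname{diag}(\sqrt{V_i})$ times a diagonal matrix of norm at most $\sqrt2$. Hence $\sqrt n\|\Delta_n\|_*\le\sqrt2\,\Gamma+\kappa$ for all $n$. The duality of the trace and operator norms, together with (13), gives

$$\sum_{i\in S_n}(v_i-v)\cdot G_i\lesssim sM\sqrt{\Lambda_n\lambda}+\sqrt{\Lambda_n}\,(\Gamma+\kappa)+\Lambda_n\kappa\lesssim\Lambda_n\Big(\Gamma+\frac\kappa\varepsilon\Big). \tag{15}$$

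*Step 3: the center.* Let $B=\sum_t(v\cdot r_t)^2$, summed over the level-$n$ rounds of all workers. By (10), each contaminated worker contributes at most $2\lambda$. For a clean worker $i$ we use

$$(v\cdot r_t)^2\le2(v_i\cdot r_t)^2+2((v_i-v)\cdot r_t)^2 .$$

We bound the first term by the second inequality of (10), and the second term by the first. Since $\rho_t^2\le|\rho_t|$ and $\|\Delta\|_F^2\le s^2M$, we obtain $B\le2\lambda f+4A_n+4\lambda s^2M$. As $f\le M$, it follows that

$$fB\le4\lambda\kappa^2+4\kappa A_n. \tag{16}$$

For a set $E$ of workers, let $Z_E$ be the sum of $\|z_t\|^2$ over their level-$n$ rounds. If $1\le|E|\le f$, apply Lemma 8 to $G$ with $a=v$ and $b=\mathbf 1_E/\sqrt{|E|}$. Then $\sigma^2\le B+Z_E/|E|$, and so

$$\Big|\sum_{i\in E}v\cdot G_i\Big|\le3\sqrt{\Lambda_n(fB+Z_E)}+2\Lambda_n\sqrt f . \tag{17}$$

This also holds for $E=\emptyset$. There are now two cases.

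- If $|S_n|\le f$, we apply (17) to $E=S_n$, for which $Z_E\le V$.
- If $|S_n|>f$, let $E=[M]\setminus S$, so that $\sum_{i\in S_n}G_i=g-\sum_{i\in E}G_i$. By (12), $Z_E\le2nf\le2f+4V$. Lemma 8 for the monitor $g$ gives $v\cdot g\le3\sqrt{\Lambda_n(V+Z_E)}+2\Lambda_n$, and (17) bounds the sum over $E$.

In both cases, (13) and (16) yield

$$\sum_{i\in S_n}v\cdot G_i\le C\sqrt{\Lambda_n\kappa A_n}+C\Lambda_n\Big(\sqrt V+\frac\kappa\varepsilon\Big). \tag{18}$$

*Step 4: summation.* The first term of (18) is at most $\varepsilon A_n/2+C^2\Lambda_n\kappa/(2\varepsilon)$. Substituting (15) and (18) into (14) gives

$$P_n-\varepsilon A_n\lesssim\Lambda_n\big(\sqrt V+\Gamma+\kappa/\varepsilon\big).$$

By (12), the workers in $S$ reach only levels $n\le\max\{1,2V\}$. There are $O(\Lambda)$ such levels, and $\Lambda_n=O(\Lambda)$ for each of them. Summing over them proves (7). □

### A.3 Proof of Theorems 2 and 3 and Their Corollaries

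We first check the reduction (6). Projection onto a closed convex cone gives $\nu\cdot\bar p=0$ and $\nu\cdot x\ge0$ for all $x\in\mathcal K$. We also have $\hat z\cdot\bar p=0$ and $\|\hat z\|\le\sqrt2\|\nabla_t\|$. Hence $\|z_t\|\le\|\nabla_t\|\le1$, and since $p_t=\bar p-\nu$,

$$2\sqrt2\;p_t\cdot z_t=-\nu\cdot\hat z-\|\hat z\|\,\|\nu\|\le0 .$$

So (3) holds, whatever vector of norm at most one the worker returns.

Put $v_i=(u_i,1)/\sqrt2$ and $v=(u,1)/\sqrt2$. These vectors lie in $\mathcal K$ and in the unit ball. For $i_t\in S$ they satisfy

$$4\rho_t\ge\nabla_t\cdot(w_t-u_{i_t}).$$

The quantities (1) and (2) of the game are at most those of the original problem. The map $x\mapsto x-\varepsilon|x|$ is nondecreasing and positively homogeneous. Thus Theorem 1 implies that any numbers $\delta_t\le\nabla_t\cdot(w_t-u_{i_t})$ satisfy

$$\sum\nolimits_S(\delta_t-\varepsilon|\delta_t|)\lesssim\Lambda^2\big(\sqrt V+\Gamma+\kappa/\varepsilon\big). \tag{19}$$

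*Proof (Theorem 2).* By convexity we may take $\delta_t=\ell_t(w_t)-\ell_t(u_{i_t})$. The losses are nonnegative, so $|\delta_t|\le\delta_t+2\ell_t(u_{i_t})$. The left side of (19) is then at least $(1-\varepsilon)R-2\varepsilon L$. Taking $\varepsilon=\min\{1/2,\sqrt{\kappa/L}\}$, with $\varepsilon=1/2$ if $L=0$, gives (8). □

*Proof (Theorem 3).* Take $\delta_t=\nabla_t\cdot(w_t-u_{i_t})$. Since $\varepsilon|x|\le\eta x^2/2+\varepsilon^2/(2\eta)$,

$$R\le\sum\nolimits_S\Big(\delta_t-\frac\eta2\delta_t^2\Big)\le\sum\nolimits_S(\delta_t-\varepsilon|\delta_t|)+\frac{T\varepsilon^2}{2\eta}.$$

Applying (19) with $\varepsilon=\min\{1,(\eta\kappa/T)^{1/3}\}$ gives (9). □

*Proof (Corollary 4).* Each clean loss is independent of the past. By convexity of $F_i$,

$$k\sum_{i\in S}\mathbb E[F_i(\bar w_i)-F_i(u_i)]\le\mathbb ER .$$

Now apply (8) or (9), using $\sqrt V+\Gamma\le(1+s)\sqrt{Mk}$ and $\mathbb E\sqrt L\le\sqrt{k|S|L^*}$. Dividing by $k|S|$ gives the claim. □

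*Proof (Corollary 5).* Let $N$ be the number of rounds of $S$ with $y_tp_t\cdot x_t\le0$. These rounds include all mistakes, and $V\le N$. In such a round $\rho_t\ge\gamma-\xi_t$, where $\xi_t$ is the corresponding term of $\Xi$. Hence $\rho_t-|\rho_t|/2\ge\gamma/2-3\xi_t/2$. In the other rounds $\rho_t=0$.

Theorem 1 with $\varepsilon=1/2$ and $\Gamma\le2\sqrt{qN}$ gives

$$\frac{\gamma N}2-\frac{3\,\Xi}2\le C\Lambda^2\big(\sqrt{(q+1)N}+\kappa\big)\le\frac{\gamma N}8+C'\Lambda^4\Big(\frac{q+1}\gamma+\kappa\Big).$$

Thus $N\le4\Xi/\gamma+C''\Lambda^4K$, where $K=(q+1)/\gamma^2+\kappa/\gamma$. Either $N\le5\Xi/\gamma$, or $N\le5C''K\ln^4(2M(N+2))$. In the second case $N=O(K\ln^4(2MK))$. Since $q\le M$ and $s\le2\sqrt M$, the number $K$ is polynomially bounded in $M/\gamma$, and the claim follows. □

### A.4 Proof of Theorem 6

A *cell* of length $n$ consists of $n$ rounds whose losses depend on a single coordinate $w_j$ and on independent uniform signs $y_1,\dots,y_n$. Let $Y=\sum y_l$. Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge\sqrt{n/3}$. The target uses the value $a\operatorname{sign}(Y)$ in coordinate $j$, with $\operatorname{sign}(0)=1$. We use two kinds of cells.

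- *Absolute cells* have losses $|w_j-ay_l|$. Any algorithm has expected loss at least $a$ per round. The target has total loss $a(n-|Y|)\le an$, which is zero if $n=1$. The expected regret is at least $a\sqrt{n/3}$.
- *Squared cells* have losses $(w_j-y_l)^2/4$ and $a=1/\sqrt{3n}$. Any algorithm has expected loss at least $1/4$ per round. The target has total loss $(n-2a|Y|+na^2)/4$. The expected regret is at least $1/12$.

*Construction 1: the shared directions.* Let $q=\max\{1,\lfloor s^2\rfloor\}$. Form $q$ groups of $\lfloor M/q\rfloor$ workers, and leave the other workers idle. Each group has its own coordinates, a common target, and $N=k\lfloor M/q\rfloor\ge Mk/(2q)$ rounds available.

For (a), give each group $N$ absolute cells of length one on distinct coordinates, with $a=N^{-1/2}$. For (b), give it $\lfloor\sqrt N\rfloor$ squared cells of length $\lfloor\sqrt N\rfloor$ on distinct coordinates. The targets lie in the unit ball, and in (a) they have zero loss.

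If $q=1$, all workers share one target and the spread is zero. Otherwise, let the center and the targets of the idle workers be zero. Then $\Delta$ has rank at most $q$ and $\|\Delta\|_F\le\sqrt M$, so the spread is at most $\sqrt q\le s$. In both cases the expected regret is $\Omega(q\sqrt N)=\Omega((1+s)\sqrt{Mk})$.

For the next two constructions let $n=\max\{1,\lfloor L/\kappa\rfloor\}$. Under the assumptions of (a) we have $mn\le k$. If $n\ge2$, we also have $\kappa n\le L$.

*Construction 2: heterogeneity.* Give every worker $m$ absolute cells of length $n$, on coordinates $1,\dots,m$, with $a=s/m$. Each target has squared norm $s^2/m\le1$. With center zero, $\|\Delta\|_*\le\sqrt m\|\Delta\|_F=s\sqrt M$. The loss of the targets is zero if $n=1$, and at most $sMn\le L$ otherwise. The expected regret is at least $sM\sqrt{n/3}$.

*Construction 3: contamination.* Give each of $f$ workers one absolute cell of length $n$ on coordinate $1$, with $a=1$, and leave the others idle. Divide the active workers into two classes according to $\operatorname{sign}(Y)$. Declare the class with the smaller total regret contaminated. Give all remaining workers the target of the other class, so that the spread is zero. The loss of the targets is at most $L$ as before, and the expected regret is at least $(f/2)\sqrt{n/3}$.

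Since $\sqrt n\le\sqrt{Mk}$, these three lower bounds add up to $\Omega((1+s)\sqrt{Mk}+\kappa\sqrt n)$. The largest is at least a third of the sum, and $\kappa\sqrt n=\Omega(\sqrt{\kappa L}+\kappa)$. This proves (a).

*Construction 4: heterogeneity with noise.* Let $h=\lfloor(s^2k)^{1/3}\rfloor$. Under the assumptions of (b) we have $1\le h\le\sqrt k$. Give every worker $h$ squared cells of length $\lfloor k/h\rfloor\ge k/(2h)$, on coordinates $1,\dots,h$. Then $a\le\sqrt{h/k}$, so each target has squared norm at most $h^2/k\le1$. With center zero, the spread is at most $ha\le h^{3/2}/\sqrt k\le s$. The expected regret is at least

$$\frac{Mh}{12}\ge\frac{(sM)^{2/3}(Mk)^{1/3}}{24}.$$

The larger of the bounds from Constructions 1 and 4 proves (b). □
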